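\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\text{gen-err}}

\title{Optimal Noise for Iterative Algorithms via Maximal Leakage:\\
Every Noise Is Dominated by a Uniform One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which noise distributions are worth adding to an iterative learning algorithm when generalization is controlled through maximal leakage. For every noise law, in any dimension and with any dependence across coordinates and iterations, there is a single convex body whose uniform distribution leaks no more under \emph{every} convex constraint on the updates and costs no more under \emph{every} convex cost. No uniform law on a convex body can itself be improved in this way. In particular, under a variance budget and any norm bound on the updates, the optimal noise is unique and is uniform on a convex body. This was previously known only in dimension one. As the sample size grows, the same noise minimizes the worst-case probability of a large generalization error. We also show that the optimal noise is never independent across iterations. Finally, we compute the minimal leakage exactly for $L_2$-bounded updates, up to an additive $1+\frac12\log d$ for $L_\infty$-bounded updates, and to leading order for $L_1$-bounded updates.
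\end{abstract}

\section{Introduction}

A learning algorithm generalizes when its performance on the training set predicts its performance on fresh data. One way to guarantee this is to limit the information that the output $W$ carries about the training set $S$ \citep{RZ,XR}. A common way to limit this information is to add noise to every update, as in Stochastic Gradient Langevin Dynamics (SGLD) \citep{PJL}. If information is measured by the maximal leakage $\cL(S\to W)$, then for $n$ samples and a loss with values in $[0,1]$ one has \citep{EGI}
\begin{equation}
\Pr(|\gen|\ge\tau)\le 2\exp\big(-2n\tau^2+\cL(S\to W)\big).
\end{equation}

\citet{IEG} bounded this leakage for noisy, iterative algorithms with bounded updates. They observed that their bound leads to a design problem: among all noise laws of a given size, which one leaks least? They solved it for $L_\infty$-bounded updates and noise with i.i.d., symmetric, unimodal coordinates, where the answer is uniform noise. For $L_2$- and $L_1$-bounded updates they evaluated Gaussian and Laplace noise.

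In this work we study the design problem with no restriction on the form of the noise. Write $U_A$ for a random vector uniform on a set $A$, and $|A|$ for the volume of $A$. Our main result is that for every noise $\xi$, with density $f$, there is a convex body $A$ such that
\begin{equation}\label{eq:intro}
\frac{|A+K|}{|A|}\le\int\operatorname*{ess\,sup}_{x\in K}f(z-x)\dd z
\qquad\text{and}\qquad \E c(U_A)\le \E c(\xi)
\end{equation}
for \textbf{all} convex bodies $K$ and \textbf{all} convex functions $c$. The logarithms of the two sides of the first inequality are the leakages of $U_A$ and of $\xi$ when the update lies in $K$. The body $A$ depends neither on how the updates are constrained nor on how the noise is priced.

Our contributions are the following.
\begin{itemize}
\item We prove that the admissible noise laws are exactly the uniform distributions on convex bodies, and that every noise is dominated by one of them (Theorem~\ref{thm:main}). Under a variance budget the optimizer is unique (Theorem~\ref{thm:budget}). It is asymptotically minimax for the probability of a large generalization error (Proposition~\ref{prop:oper}).
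\item We show that noise drawn independently across iterations is never optimal under a total variance budget (Theorem~\ref{thm:dep}). We also give a formula for the minimal leakage of $T$ iterations in dimension $d$ that is correct up to an additive $1+\frac12\log(dT)$ (Theorem~\ref{thm:formula}).
\item We evaluate the optimum for the three norms studied by \citet{IEG}. For $L_2$ the optimal body is a ball. For $L_\infty$, i.i.d.\ uniform noise is suboptimal in every dimension $d\ge2$, by an amount that grows linearly in $d$. For $L_1$, no noise improves their dimension-free limit for Laplace noise.
\end{itemize}

\subsection{Related Work}

The closest result is due to \citet{Paa}, who removed the symmetry and unimodality assumptions of \citet{IEG} in dimension one and proved uniqueness there. That paper uses the level-set formula of Lemma~\ref{lem:basic}(b), and states the problem in dimension $d\ge 2$ as open. \citet{Wang} optimize the covariance of Gaussian noise in SGLD. In differential privacy, optimal noise was found for scalar queries by \citet{GV}, and up to polylogarithmic factors for general linear queries by \citet{HT} and \citet{BDKT}.

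In geometry, the least value of $|A+K|/|A|$ over subsets $A$ of a given set is Pl\"unnecke's magnification ratio \citep{TV}. As $K$ shrinks it leads to the Cheeger problem, whose solution in a convex domain is convex and unique \citep{ACC,AC}. The proofs of those facts use elliptic equations, whereas for a fixed $K$ the functional is nonlocal \citep{CN}. Each half of \eqref{eq:intro} has a known relative. \citet{LYZ} attach to a function a convex body that encodes its total variation in every norm. The log-concave projection of \citet{DSS} decreases every convex cost.

Our fixed-point iteration is modeled on the alternating algorithm of \citet{Ari}. Propagating convexity by alternating the inequalities of Pr\'ekopa and H\"older is an idea used for entropic optimal transport by \citet{FGP}.

\section{Preliminaries, Setup, and a General Result}

\subsection{Preliminaries}

\subsubsection{Information Measures}

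A \emph{convex body} is a compact convex set with non-empty interior. For a convex body $K\subset\R^D$ and an integrable $f\ge0$, let
\begin{equation}
f^K(z)=\operatorname*{ess\,sup}_{x\in K}f(z-x),\qquad M_K(f)=\int f^K(z)\dd z .
\end{equation}
If $\xi$ has density $f$ and $X$ is independent of $\xi$ and uniform on $K$, the maximal leakage from $X$ to $X+\xi$ is \citep{IWK}
\begin{equation}
\cL(K,\xi):=\log M_K(f).
\end{equation}
The following elementary properties are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $y$ is a Lebesgue point of $f$ and $x\in K$, then $f(y)\le f^K(y+x)$. In particular, $f\le M_K(f)/|K|$ a.e.
\item[(b)] $M_K(f)=\int_0^\infty M_K(\one_{\{f>s\}})\dd s$. Moreover $M_K(\one_A)\le|A+K|$ for compact $A$, with equality if $A$ is a convex body.
\item[(c)] $M_K(f)$ is monotone in $K$, and is monotone, positively homogeneous and subadditive in $f$. If it is finite for one convex body $K$, it is finite for all.
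\end{enumerate}
\end{lemma}

\subsubsection{Learning Setting}

The training set $S=(Z_1,\dots,Z_n)$ consists of i.i.d.\ copies of a sample $Z$, and the loss $\ell(w,z)$ takes values in $[0,1]$. The generalization error is $\E\,\ell(w,Z)-\frac1n\sum_i\ell(w,Z_i)$, evaluated at the output $w=W$.

For $0<\tau<1$, let $p_n(\tau)$ be the supremum of $\Pr(|\frac1n\sum_iV_i-\E V_1|\ge\tau)$ over i.i.d.\ variables $V_i$ with values in $[0,1]$. This is the worst failure probability of a hypothesis chosen without looking at the data. It satisfies $0<p_n(\tau)\le2e^{-2n\tau^2}$.

\subsection{Problem Setup}

Starting from a fixed $W_0\in\R^d$, the algorithm computes
\begin{equation}\label{eq:alg}
W_t=g(W_{t-1})-\eta_tF_t(W_{t-1},S_t)+\xi_t,\qquad t=1,\dots,T,
\end{equation}
where $S_t\subseteq S$ and $\eta_t>0$. It outputs a function $W$ of $(W_1,\dots,W_T)$. We make two assumptions.
\begin{itemize}
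\item \textbf{Assumption 1 (Noise):} $\xi=(\xi_1,\dots,\xi_T)$ has a density on $\R^{dT}$ and is independent of the data and of the batches.
\item \textbf{Assumption 2 (Boundedness):} Each $F_t$ takes values in a convex body $K_{\rm u}\subset\R^d$.
\end{itemize}
This is the model of \citet{PJL} and \citet{IEG} with three extensions. The noise may be dependent across iterations, the update rule may depend on $t$, and $K_{\rm u}$ need not be an $L_p$-ball. The sequence of updates lies in
\begin{equation}\label{eq:K}
K=(-\eta_1K_{\rm u})\times\dots\times(-\eta_TK_{\rm u})\subset\R^D,\qquad D=dT .
\end{equation}

Let $\Pi_n(\xi,\tau)$ be the supremum of $\Pr(|\gen|\ge\tau)$ over all data distributions, losses and algorithms \eqref{eq:alg} with the given noise, step sizes and $K_{\rm u}$.

\begin{proposition}\label{prop:oper}
Every such algorithm satisfies $\cL(S\to W)\le\cL(K,\xi)$. Moreover,
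\[
\Pi_n(\xi,\tau)\le e^{\cL(K,\xi)}p_n(\tau)
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\Pi_n(\xi,\tau)}{p_n(\tau)}=e^{\cL(K,\xi)} .
\]
\end{proposition}

The two inequalities extend bounds of \citet{IEG} and \citet{EGI}, and the limit is a form of the operational definition of maximal leakage. The proof is in Appendix~\ref{app:oper}. Thus, for fixed $d$ and $T$ and large $n$, ranking noise laws by $\cL(K,\xi)$ ranks them by their worst-case probability of overfitting.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\B_p^d$ for the unit $L_p$-ball, and $h$ for differential entropy. For convex bodies $A$ and $K$ let
\[
\rho_K(A)=|A+K|/|A|,\qquad\text{so that}\qquad \cL(K,U_A)=\log\rho_K(A).
\]
A function $c$ is \emph{strongly convex} if $c-\kappa\|\cdot\|^2$ is convex for some $\kappa>0$, and then $e^{-c}$ is \emph{strongly log-concave}.

We use Pr\'ekopa's theorem that a convolution of log-concave functions is log-concave \citep{Pre}. We also use the Brunn--Minkowski inequality $|A+B|^{1/D}\ge|A|^{1/D}+|B|^{1/D}$, and the fact that $|A+tK|$ is a polynomial in $t\ge0$ with non-negative coefficients \citep{Sch}.

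\subsection{General Result}

From now on, a \emph{noise} is a random vector in $\R^D$ with a density, a finite first moment and finite leakage.

\begin{definition}
A noise $\xi'$ \emph{dominates} a noise $\xi$ if
\begin{enumerate}
\item[(i)] $\cL(K,\xi')\le\cL(K,\xi)$ for every convex body $K$, and
\item[(ii)] $\E c(\xi')\le\E c(\xi)$ for every lower semicontinuous convex $c:\R^D\to\R\cup\{+\infty\}$.
\end{enumerate}
A noise is \emph{admissible} if no noise with a different law dominates it.
\end{definition}

\begin{theorem}\label{thm:main}
Every noise is dominated by $U_A$ for some convex body $A$. A noise is admissible if and only if it is uniform on a convex body.
\end{theorem}

By (i), the replacement $U_A$ is at least as safe under every convex clipping rule and every step-size schedule. By (ii), it has the same mean, no larger covariance matrix, and no larger moments of order at least one in any norm. It also obeys every closed convex amplitude constraint that $\xi$ obeys.

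The theorem has content even when $\xi$ is uniform on a compact set $E$, because the convex hull of $E$ need not satisfy (i). For example, let $E$ be a square with slightly rounded corners together with its four original vertices, and let $K$ be a small disc.

Now fix a convex body $K$, a convex cost $c:\R^D\to\R$ that tends to infinity at infinity, and a budget $P>\min c$. Define
\begin{equation}
\cL^\star(K,P)=\inf\{\cL(K,\xi):\E c(\xi)\le P\}.
\end{equation}

\begin{theorem}\label{thm:budget}
The infimum is attained by $U_A$ for a convex body $A$. If $c$ is strongly convex, no other noise attains it, and $\E c(U_A)=P$. In that case there are $\lambda\in\R$ and $\beta>0$ such that
\begin{equation}\label{eq:cert}
|B+K|\ge\int_B(\lambda-\beta c)\qquad\text{for every compact }B,
\end{equation}
with equality for $B=A$.
\end{theorem}

We do not have a closed form for $A$ in general. Sections~\ref{sec:dep}--\ref{sec:l1} identify optimal or nearly optimal bodies in the main cases.

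\section{Proof of the General Result}\label{sec:proof}

To treat many bodies at once, we work with \emph{leakage functionals}
\[
M(f)=\sum_{j=1}^k\pi_jM_{K_j}(f),
\]
where $k\ge1$, $\pi_j>0$ and the $K_j$ are convex bodies. We write $M(A)$ for $M(\one_A)$.

We first show that log-concave functions suffice when a weighted mass is maximized subject to $M(f)=1$. A perturbation then shows that \emph{every} optimizer is log-concave. Mixtures of optimizers are optimizers, so this forces uniqueness. Finally, uniqueness allows a minimax argument over convex bodies, although their uniform laws do not form a convex set.

We need the following compactness statement, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:compact}
Let $K$ and $A_1,A_2,\dots$ be convex bodies. Suppose that either
\begin{enumerate}
\item[(a)] $\rho_K(A_n)$ and $\E\|U_{A_n}\|$ are bounded, or
\item[(b)] $|A_n+K|\le\int_{A_n}\bar\omega$ for a fixed bounded integrable $\bar\omega\ge0$.
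\end{enumerate}
Then a subsequence converges in the Hausdorff metric to a convex body $A$. Along it, $|A_n+K'|\to|A+K'|$ for every convex body $K'$, and $\int_{A_n}\varphi\to\int_A\varphi$ for every locally bounded measurable $\varphi$.
\end{lemma}

\subsection{Reduction to Log-Concave Functions}

\begin{lemma}\label{lem:key}
Let $M$ be a leakage functional, let $0<\theta<1$, and let $v$ be log-concave with $0<\int v<\infty$. For every $f\ge0$ with $M(f)=1$ and every $\varepsilon>0$, there is a positive log-concave $\psi$ with
\[
M(\psi)=1\qquad\text{and}\qquad\int\psi^\theta v\ge\int f^\theta v-\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: regularizing the weight.} After a change on a null set, $v=e^{-V}$ with $V$ convex and lower semicontinuous. Integrability gives $V(y)\ge\kappa_1\|y\|-\kappa_2$ with $\kappa_1>0$. For $N\ge\kappa_1$, the functions
\[
V_N(y)=\inf_x\{V(x)+N\|y-x\|\}
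\]
are convex and $N$-Lipschitz, obey the same lower bound, and increase to $V$. Hence $e^{-V_N}\to v$ in $L^1$. By Lemma~\ref{lem:basic}(a), all functions with $M=1$ are bounded by one constant. We may therefore assume that $V$ is $N$-Lipschitz. Put $N'=N/(1-\theta)$.

\emph{Step 2: a convex fixed point.} Fix $\alpha>1$ and let $X_j$ be uniform on $K_j$. Given a Lipschitz function $u$, put $\psi=e^{-u}$ and define
\begin{equation}\label{eq:iter}
q_j(z)=\big(\E\,\psi(z-X_j)^\alpha\big)^{1/\alpha},\qquad
Q(y)=\sum_j\pi_j\,\E\,q_j(y+X_j)^{1-\alpha},\qquad
\mathsf Tu=\frac{\log Q}{\alpha-1}.
\end{equation}
If $u$ is convex, each $q_j$ is log-concave by Pr\'ekopa's theorem, so $q_j^{1-\alpha}$ is log-convex. Sums and averages of log-convex functions are log-convex by H\"older's inequality. Thus $\mathsf Tu$ is convex.

The map $\mathsf T$ preserves order and commutes with translations and with the addition of constants. Hence it is non-expansive in the supremum norm and does not increase Lipschitz constants. Also, $\mathsf Tu-u$ is bounded, because $u$ is Lipschitz and the $K_j$ are bounded.

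Consider the convex $N'$-Lipschitz functions at finite supremum distance from $V/(1-\theta)$. They form a complete metric space, and
\[
u\longmapsto\frac{1-\theta}{\alpha-\theta}\cdot\frac{V}{1-\theta}+\frac{\alpha-1}{\alpha-\theta}\,\mathsf Tu
\]
is a strict contraction of this space into itself. Let $u$ be its fixed point. Then $\psi=e^{-u}$ is positive, integrable and log-concave, and
\begin{equation}\label{eq:fixed}
\psi^{\alpha-\theta}Q=v .
\end{equation}

\emph{Step 3: comparison with $f$.} By Jensen's inequality,
\[
\E\big[(f\psi^{\alpha-1})(z-X_j)\big]\le f^{K_j}(z)\,q_j(z)^{\alpha-1}.
\]
Multiply by $\pi_jq_j(z)^{1-\alpha}$, integrate in $z$ and sum over $j$. With \eqref{eq:fixed}, this gives
\[
\int f\psi^{\theta-1}v=\int f\psi^{\alpha-1}Q\le M(f)=1 .
\]
The same use of Fubini's theorem gives
\[
m:=\int\psi^\theta v=\int\psi^\alpha Q=\sum_j\pi_j\int q_j .
\]
By H\"older's inequality,
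\begin{equation}\label{eq:holder}
\int f^\theta v=\int\big(f\psi^{\theta-1}v\big)^\theta\big(\psi^\theta v\big)^{1-\theta}\le m^{1-\theta}.
\end{equation}

\emph{Step 4: large $\alpha$.} Let $\Delta$ bound the diameters of the $K_j$, and let $x\in K_j$. With probability $\alpha^{-D}$, the point $X_j$ lies in $(1-\frac1\alpha)x+\frac1\alpha K_j$, and then $\|X_j-x\|\le\Delta/\alpha$. Since $u$ is $N'$-Lipschitz,
\[
q_j\ge\chi_\alpha\,\psi^{K_j},\qquad\text{where }\chi_\alpha=\alpha^{-D/\alpha}e^{-N'\Delta/\alpha}.
\]
Therefore $M(\psi)\le m/\chi_\alpha$. By \eqref{eq:holder}, the function $\tilde\psi=\psi/M(\psi)$ satisfies
\[
\int\tilde\psi^\theta v\ge\chi_\alpha^\theta\,m^{1-\theta}\ge\chi_\alpha^\theta\int f^\theta v .
\]
As $N'$ does not depend on $\alpha$, we have $\chi_\alpha\to1$ when $\alpha\to\infty$.
\end{proof}

\subsection{An Isoperimetric Inequality}

\begin{proposition}\label{prop:iso}
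Let $M$ be a leakage functional and let $\omega$ be log-concave with $0<\int\omega<\infty$. Let $R$ be the infimum of $M(A)/\int_A\omega$ over convex bodies $A$.
\begin{enumerate}
\item[(a)] The infimum is attained, and $M(f)\ge R\int f\omega$ for every integrable $f\ge0$.
\item[(b)] If $\omega$ is strongly log-concave, the minimizing body $A$ is unique. Moreover, if $f$ vanishes a.e.\ outside $\Omega=\{\omega>0\}$ and $M(f)=R\int f\omega<\infty$, then $f$ is a.e.\ a multiple of $\one_A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A minimizer exists by Lemma~\ref{lem:compact}(b). In particular $R>0$, and we scale $\omega$ so that $R=1$.

The superlevel sets of an integrable log-concave $\psi$ are convex. Lemma~\ref{lem:basic}(b) therefore gives $M(\psi)\ge\int\psi\omega$. Now let $M(f)=1$. Functions with $M=1$ are uniformly bounded, so $\int\psi^\theta\omega-\int\psi\omega\to0$ as $\theta\uparrow1$, uniformly over all such functions. Applying Lemma~\ref{lem:key} with $v=\omega$ and letting $\varepsilon\downarrow0$ and $\theta\uparrow1$ yields $\int f\omega\le1$.

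(b) Let $\mathcal E$ be the set of $f\ge0$ that vanish a.e.\ outside $\Omega$ and satisfy $M(f)=\int f\omega<\infty$. By part (a) and subadditivity, $\mathcal E$ is a convex cone.

\emph{Claim:} every $f\in\mathcal E$ agrees a.e.\ with a log-concave function.

Assume $M(f)=\int f\omega=1$, so that $f$ is bounded, and fix $\varepsilon>0$. There is a smooth $\phi>0$ such that $\log\phi$ and its Hessian are bounded and
\[
\int\phi\,\omega=1,\qquad\int f\omega\log\frac f\phi\le\varepsilon .
\]
Indeed, mollify $f+\delta$ and normalize it. As the mollification shrinks, dominated convergence shows that the last integral has a limit at most $\log(1+\delta\int\omega)$.

Since $\omega$ is strongly log-concave, $v=\omega\phi^{1-\theta}$ is log-concave for some $\theta\in[\frac12,1)$ close to $1$. Jensen's inequality for the density $f\omega$ gives
\[
\int f^\theta v\ge e^{-(1-\theta)\varepsilon}\ge1-(1-\theta)\varepsilon .
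\]
Lemma~\ref{lem:key} provides a log-concave $\psi$ with $M(\psi)=1$ and $\int\psi^\theta v\ge1-2(1-\theta)\varepsilon$. By part (a), $\int\psi\omega\le1$.

For $a,b\ge0$, the AM--GM inequality $(2\theta-1)a+2(1-\theta)\sqrt{ab}\ge a^\theta b^{1-\theta}$ can be rewritten as \citep[cf.][]{KM}
\[
(1-\theta)\big(\sqrt a-\sqrt b\big)^2\le\theta a+(1-\theta)b-a^\theta b^{1-\theta}.
\]
Take $b=\phi$ and $a=f$ or $a=\psi$, and integrate against $\omega$. We obtain
\[
\int\big(\sqrt f-\sqrt\phi\big)^2\omega\le2\varepsilon,\qquad
\int\big(\sqrt\psi-\sqrt\phi\big)^2\omega\le2\varepsilon .
\]
Letting $\varepsilon\to0$ along a suitable sequence gives uniformly bounded log-concave functions $\psi_i$ that converge to $f$ a.e.\ on $\Omega$. Then $\one_\Omega\liminf_i\psi_i$ is a log-concave version of $f$. This proves the claim.

Let $A$ be a minimizing body. It lies in the closure of $\Omega$, since otherwise intersecting it with this closure would preserve $\int_A\omega$ and strictly decrease each $|A+K_j|$. Thus $\one_A\in\mathcal E$.

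Suppose that $\one_E\in\mathcal E$ and $|E|>0$. By the claim, $\one_E+2\one_A$ has a log-concave version. That version is continuous on the interior of its convex support, and takes values in $\{1,2,3\}$ a.e.\ there. It is therefore constant there, which forces $E=A$ up to a null set. In particular, the minimizing body is unique.

Finally, if $f\in\mathcal E$, then Lemma~\ref{lem:basic}(b) and part (a) give $\one_{\{f>s\}}\in\mathcal E$ for almost every $s>0$. Each of these level sets is null or equals $A$ up to a null set. Hence $f$ is a multiple of $\one_A$.
\end{proof}

\begin{lemma}\label{lem:pen}
Let $M$ be a leakage functional and let $c:\R^D\to\R$ be strongly convex. Then $M(f)+\int cf$ has exactly one minimizer among probability densities, and this minimizer is uniform on a convex body.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}(a), the quantity $M(B)/|B|+\E c(U_B)$ attains its minimum $\lambda$ over convex bodies $B$, at some body $A$. Clearly $s:=\lambda-\min c>0$. Let $\omega=(\lambda-c)_+$. On $\{c<\lambda\}$,
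\[
-\log\omega=-\log s+\sum_{i\ge1}\frac1i\Big(\frac{c-\min c}{s}\Big)^i ,
\]
so $\omega$ is strongly log-concave.

Every convex body $B$ satisfies $M(B)\ge\int_B(\lambda-c)$. Applying this to $B\cap\{c\le\lambda\}$, when that set has positive volume, gives $M(B)\ge\int_B\omega$. On the other hand, $M(A)=\int_A(\lambda-c)\le\int_A\omega$. Thus $R=1$ in Proposition~\ref{prop:iso}, and $A$ is the minimizing body. Every probability density $f$ then satisfies
\[
M(f)\ge\int f\omega\ge\lambda-\int cf .
\]
If both inequalities are equalities, $f$ vanishes a.e.\ on $\{c>\lambda\}$. The set $\{c=\lambda\}$ is null, so Proposition~\ref{prop:iso}(b) gives $f=\one_A/|A|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\xi$ be a noise with density $f$. Let $K_1,K_2,\dots$ list all full-dimensional convex polytopes with rational vertices. For a large integer $k$, let $\xi^{(k)}$ be $\xi$ conditioned on $\|\xi\|\le k$, and let $f_k$ be its density. Then
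\begin{equation}\label{eq:trunc}
M_K(f_k)\le M_K(f)/\Pr(\|\xi\|\le k)\qquad\text{for every }K .
\end{equation}

\emph{Step 1: a game.} Let $\mathcal C$ be the set of convex $1$-Lipschitz functions that vanish at the origin. It is convex, and it is compact under locally uniform convergence. Put $\delta=k^{-3}$. For a convex body $A$ and $\mu=(\pi,c)\in[0,1]^k\times\mathcal C$, define
\[
J(A,\mu)=\delta\rho_{K_1}(A)+\delta\,\E\|U_A\|^2
+\sum_{j=1}^k\pi_j\big(\rho_{K_j}(A)-M_{K_j}(f_k)\big)+\E c(U_A)-\E c(\xi^{(k)}).
\]
This is affine and continuous in $\mu$. Apply Lemma~\ref{lem:pen} to the functional $\delta M_{K_1}+\sum_j\pi_jM_{K_j}$ and the cost $c+\delta\|\cdot\|^2$. It shows that $J(\cdot,\mu)$ has a unique minimizer $A(\mu)$. Comparing with the density $f_k$, it also gives
\[
\Gamma(\mu):=J(A(\mu),\mu)\le\delta M_{K_1}(f_k)+\delta k^2=:\varepsilon_k .
\]
By \eqref{eq:trunc}, $\varepsilon_k\to0$. The function $\Gamma$ is an infimum of continuous functions, so it attains its maximum at some $\mu^\star$. Put $A_k=A(\mu^\star)$.

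\emph{Step 2: $A_k$ is good against every $\mu$.} Fix $\mu$. For $0<t<1$, let $\mu_t=(1-t)\mu^\star+t\mu$ and $B_t=A(\mu_t)$. Then
\begin{equation}\label{eq:saddle}
\Gamma(\mu^\star)\ge\Gamma(\mu_t)=(1-t)J(B_t,\mu^\star)+tJ(B_t,\mu).
\end{equation}
Since $J(B_t,\mu^\star)\ge\Gamma(\mu^\star)$, it follows that $J(B_t,\mu)\le\Gamma(\mu^\star)$.

For a constant $C_k$ that does not depend on $t$,
\[
\varepsilon_k\ge J(B_t,\mu_t)\ge\delta\rho_{K_1}(B_t)+\delta\,\E\|U_{B_t}\|^2-\E\|U_{B_t}\|-C_k .
\]
So Lemma~\ref{lem:compact}(a) applies, and $B_t$ converges to a convex body $B$ along some sequence $t\to0$. By \eqref{eq:saddle}, $J(B,\mu^\star)\le\Gamma(\mu^\star)$. Uniqueness gives $B=A_k$. Hence $J(A_k,\mu)\le\varepsilon_k$ for every $\mu$. In particular,
\begin{equation}\label{eq:approx}
\rho_{K_j}(A_k)\le M_{K_j}(f_k)+\varepsilon_k\quad(j\le k),\qquad
\E c(U_{A_k})\le\E c(\xi^{(k)})+\varepsilon_k\quad(c\in\mathcal C).
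\end{equation}

\emph{Step 3: the limit.} Taking $j=1$ and $c=\|\cdot\|$ in \eqref{eq:approx} shows that Lemma~\ref{lem:compact}(a) applies to $(A_k)$. Let $A$ be a subsequential limit. By \eqref{eq:trunc} and \eqref{eq:approx},
\[
\rho_{K_j}(A)\le M_{K_j}(f)\ \text{ for all }j,\qquad
\E c(U_A)\le\E c(\xi)\ \text{ for all }c\in\mathcal C .
\]
Every convex body $K$ is a Hausdorff limit of polytopes $K_j\subseteq K$, so $\rho_K(A)\le M_K(f)$. Every lower semicontinuous convex function is an increasing limit of Lipschitz convex functions, so monotone convergence gives (ii). Thus $U_A$ dominates $\xi$.

\emph{Step 4: admissibility.} By Step 3, an admissible noise is uniform on a convex body. Conversely, suppose that a noise with density $f$ dominates $U_A$. Taking $c=\operatorname{dist}(\cdot,A)$ shows that $f$ is supported on $A$. By Lemma~\ref{lem:basic}(a), for any convex body $K$,
\[
\|f\|_\infty\le\frac{M_{tK}(f)}{|tK|}\le\frac{|A+tK|}{|A|\,|tK|}\longrightarrow\frac1{|A|}\qquad(t\to\infty).
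\]
Hence $f=\one_A/|A|$ a.e. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}

The cost grows at least linearly, so the budget bounds $\E\|\xi\|$. By Theorem~\ref{thm:main}, there is a minimizing sequence of uniform laws on convex bodies. Lemma~\ref{lem:compact}(a) then gives an optimal body $A$.

The function $m(P)=e^{\cL^\star(K,P)}$ is convex on $(\min c,\infty)$ by Lemma~\ref{lem:basic}(c). It exceeds $1$, since $|A+K|>|A|$. Large balls show that it tends to $1$ as $P\to\infty$. It therefore has a subgradient $-\beta<0$ at $P$.

Let $c$ be strongly convex. Every probability density satisfies $\int cf>\min c$, and hence
\begin{equation}\label{eq:lagr}
M_K(f)+\beta\int cf\ge m(P)+\beta P=:\lambda .
\end{equation}
Any optimal density attains equality here, and so has cost exactly $P$. It is unique by Lemma~\ref{lem:pen}. For $|B|>0$, inequality \eqref{eq:cert} follows from \eqref{eq:lagr} with $f=\one_B/|B|$. For $|B|=0$ it is trivial. \qed

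\section{Dependence across Iterations}\label{sec:dep}

For the rest of the paper the cost is $c(y)=\|y\|^2$. The body \eqref{eq:K} is a product, and for independent noise the leakage is a sum over iterations. It is natural to expect that independent noise is optimal. It never is.

\begin{theorem}\label{thm:dep}
If $K=K_1\times K_2$, then for every $P>0$ the two corresponding blocks of the optimal noise are dependent.
\end{theorem}

The theorem applies to different iterations, and also to layers or coordinates that are clipped separately.

\begin{proof}
Otherwise the optimal body is a product $A_1\times A_2$. Let $A_i(t)$ be the dilate of $A_i$ by $t>0$ about one of its interior points. With $\lambda,\beta$ from \eqref{eq:cert}, define the polynomial
\[
G(s,t)=|A_1(s)+K_1|\,|A_2(t)+K_2|-\int_{A_1(s)\times A_2(t)}\big(\lambda-\beta\|y\|^2\big)\dd y .
\]
It is non-negative for $s,t>0$ and vanishes at $(1,1)$. Put $r_i(t)=\rho_{K_i}(A_i(t))$ and $m_i(t)=\E\|U_{A_i(t)}\|^2$. Then
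\[
G(s,t)=|A_1(s)|\,|A_2(t)|\,\big[r_1(s)r_2(t)-\lambda+\beta m_1(s)+\beta m_2(t)\big].
\]
The bracket and its gradient vanish at $(1,1)$. Also $r_i(t)=|A_i+K_i/t|/|A_i|$ has a strictly negative derivative. Hence
\[
\partial_s\partial_tG(1,1)=|A_1|\,|A_2|\,r_1'(1)r_2'(1)>0 .
\]
For $t<1$, apply \eqref{eq:cert} to $B=(A_1(t)\times A_2)\cup(A_1\times A_2(t))$. Inclusion--exclusion, for both $B$ and $B+K$, gives
\[
0\le G(t,1)+G(1,t)-G(t,t)=-(1-t)^2\,\partial_s\partial_tG(1,1)+O\big((1-t)^3\big).
\]
This is a contradiction for $t$ close to $1$.
\end{proof}

Nevertheless, the minimal leakage can be computed almost exactly, one iteration at a time. For $\beta>0$ let
\begin{equation}\label{eq:R}
R_K(\beta)=\min_{A\text{ convex body}}\ \frac{|A+K|}{\int_Ae^{-\beta\|y\|^2}\dd y}.
\end{equation}
By Proposition~\ref{prop:iso}, the minimizer $A_K(\beta)$ exists and is unique.

\begin{theorem}\label{thm:formula}
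Let $K=K_1\times\dots\times K_T\subset\R^D$ be a product of convex bodies, let $P>0$, and put
\[
\Xi=\sup_{\beta>0}\Big\{\sum_{t=1}^T\log R_{K_t}(\beta)-\beta P\Big\}.
\]
Then
\[
\Xi\le\cL^\star(K,P)\le\Xi+1+\tfrac12\log D .
\]
For a suitable $\beta$, the upper bound is met by the uniform law on $\big(\prod_tA_{K_t}(\beta)\big)\cap\sqrt P\,\B_2^D$.
\end{theorem}

So a nearly optimal noise is obtained by drawing independent uniform vectors and conditioning on their total energy. The proof is given in Appendix~\ref{app:formula}. It uses the following lemma, also proved there.

\begin{lemma}\label{lem:ens}
Let $\varphi:\R^D\to\R\cup\{+\infty\}$ be convex, with bounded sublevel sets, and suppose $|\{\varphi<s_0\}|>0$. Then for some $\gamma\ge0$,
\[
\int_{\{\varphi<\infty\}}e^{-\gamma(\varphi-s_0)}\le e\sqrt D\;|\{\varphi\le s_0\}| .
\]
\end{lemma}

\section{Boundedness in $L_2$-Norm}

In this and the next two sections, the theorems concern one iteration in dimension $d$ with budget $P=d\sigma^2$.

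\begin{theorem}\label{thm:l2}
For $K=r\B_2^d$, the unique optimal noise is uniform on $\sigma\sqrt{d+2}\,\B_2^d$, and
\[
\cL^\star(r\B_2^d,d\sigma^2)=d\log\Big(1+\frac{r}{\sigma\sqrt{d+2}}\Big).
\]
\end{theorem}

If $\|F_t\|\le L$ and this noise is drawn independently at each step, Proposition~\ref{prop:oper} gives
\[
\cL(S\to W)\le\sum_{t=1}^Td\log\Big(1+\frac{\eta_tL}{\sigma_t\sqrt{d+2}}\Big).
\]
This is strictly smaller than the Gaussian bound of \citet{IEG} at the same variances. As $r\to\infty$, the Gaussian leakage of one step is $\log\big(|K|/(2\pi\sigma^2)^{d/2}\big)+o(1)$. The saving per step therefore tends to
\[
\log\frac{(1+d/2)^{d/2}}{\Gamma(1+d/2)}=\frac d2-O(\log d).
\]

\begin{proof}
By uniqueness in Theorem~\ref{thm:budget}, the optimal body is invariant under orthogonal maps, so it is a ball $b\B_2^d$. Its cost $b^2d/(d+2)$ equals $d\sigma^2$, and its leakage is $d\log(1+r/b)$.
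\end{proof}

\section{Boundedness in $L_\infty$-Norm}

For $K=a\B_\infty^d$, i.i.d.\ uniform noise has leakage $d\log(1+a/(\sigma\sqrt3))$. \citet{IEG} proved this optimal among noises with i.i.d., symmetric, unimodal coordinates. Define
\[
\Xi_\infty(a)=\sup_{\beta>0}\ \min_{b>0}\Big\{\log\frac{a+b}{\int_0^be^{-\beta y^2}\dd y}-\beta\sigma^2\Big\}.
\]

\begin{theorem}\label{thm:linf}
For all $a>0$ and $d\ge1$,
\[
d\,\Xi_\infty(a)\le\cL^\star(a\B_\infty^d,d\sigma^2)\le d\,\Xi_\infty(a)+1+\tfrac12\log d .
\]
The upper bound is met by the uniform law on the intersection of a cube and a ball. For $d\ge2$, no noise with independent coordinates is optimal. The saving per coordinate,
\[
\log\Big(1+\frac a{\sigma\sqrt3}\Big)-\Xi_\infty(a),
\]
is positive for every $a$ and tends to $\frac12\log\frac{\pi e}6$ as $a\to\infty$.
\end{theorem}

By Proposition~\ref{prop:oper}, a positive saving per coordinate lowers the limiting worst-case failure probability by a factor exponential in $d$.

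\begin{proof}
Apply Theorem~\ref{thm:formula} with $d$ factors $[-a,a]$. The minimizer in \eqref{eq:R} is then a centered interval, which gives the two bounds and the stated noise. Theorem~\ref{thm:dep} excludes independent coordinates. In particular,
\[
2\,\Xi_\infty(a)\le\cL^\star(a\B_\infty^2,2\sigma^2)<2\log\big(1+a/(\sigma\sqrt3)\big).
\]

For the limit, taking $\beta=1/(2\sigma^2)$ gives $\Xi_\infty(a)\ge\log(2a)-\frac12\log(2\pi e\sigma^2)$. Conversely, let $Y_b$ be $\mathcal N(0,\sigma^2)$ conditioned on $[-b,b]$. Gibbs' inequality gives $h(Y_b)\le\beta\sigma^2+\log\int_{-b}^be^{-\beta y^2}\dd y$ for every $\beta>0$. Hence $\Xi_\infty(a)\le\log(2(a+b))-h(Y_b)$. With $b=\sqrt a$, the two bounds differ by $o(1)$.
\end{proof}

\section{Boundedness in $L_1$-Norm}\label{sec:l1}

For $\gamma>0$ and $\beta\ge0$, let $\zeta(\gamma,\beta)=\int_\R\frac\gamma2e^{-\gamma|y|-\beta y^2}\dd y$. Define
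\[
\Psi(\gamma)=\sup_{\beta\ge0}\big\{-\beta\sigma^2-\log\zeta(\gamma,\beta)\big\},\qquad
\Xi_1(a)=\inf_{\gamma>0}\{\gamma a+\Psi(\gamma)\}.
\]

\begin{theorem}\label{thm:l1}
For fixed $a>0$ and $r>0$,
\[
\lim_{d\to\infty}\frac1d\,\cL^\star(ad\,\B_1^d,d\sigma^2)=\Xi_1(a),\qquad
\lim_{d\to\infty}\cL^\star(r\B_1^d,d\sigma^2)=\frac{\sqrt2\,r}{\sigma}.
\]
The first limit is approached by uniform laws on intersections of an $L_1$-ball and an $L_2$-ball.
\end{theorem}

The second limit is the value that \citet{IEG} obtained for Laplace noise. Their noise is therefore asymptotically optimal among all noise laws, including the constant.

Both lower bounds use the convexity of the optimal body. Convexity lets us replace the constraint on the update by a penalty, and the penalized problem splits over coordinates. The details are in Appendix~\ref{app:l1}.

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:compact}}\label{app:basic}

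\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The convex body $x-K$ contains the origin, so $y+\delta(x-K)\subseteq y+x-K$ for $0<\delta\le1$. The average of $f$ over the smaller set is thus at most $f^K(y+x)$. This average tends to $f(y)$ as $\delta\to0$. Integrating the resulting inequality over $x\in K$ gives the second statement.

(b) We have $f^K(z)>s$ if and only if $\{f>s\}$ meets $z-K$ in a set of positive measure. Integrating in $s$ and $z$ gives the formula. The function $(\one_A)^K$ vanishes outside $A+K$. If $A$ is a convex body, it equals $1$ on the interior of $A+K$.

(c) The first sentence follows from the definition. For the second, cover one body by finitely many translates of the other.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
We first show that $|A_n+K|$ is bounded above, and that $|A_n\cap B_0|$ is bounded away from zero for a fixed ball $B_0$.

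In case (a), Markov's inequality puts at least half of $A_n$ inside a fixed ball. This bounds $|A_n|$ from above, and hence also $|A_n+K|$. Moreover $|A_n|\ge|K|/\rho_K(A_n)$.

In case (b), $|A_n+K|\le\int\bar\omega$. Choose $B_0$ so that $\bar\omega$ has mass at most $|K|/2$ outside it. Since $\int_{A_n}\bar\omega\ge|K|$, we get $|A_n\cap B_0|\ge|K|/(2\sup\bar\omega)$.

As $K$ contains a ball, $|A_n+K|$ is at least a constant times the diameter of $A_n$. So the $A_n$ lie in a fixed bounded set. Blaschke's selection theorem gives a convergent subsequence. Volume is continuous on compact convex sets \citep{Sch}, so the limit $A$ is a convex body and $|A_n+K'|\to|A+K'|$. Finally, $\one_{A_n}\to\one_A$ off the boundary of $A$, and the last claim follows by dominated convergence.
\end{proof}

\section{Proof of Proposition~\ref{prop:oper}}\label{app:oper}

Let $f$ be the density of $\xi$, and put $Y_t=W_t-g(W_{t-1})$. The output $W$ is a fixed function of $Y=(Y_1,\dots,Y_T)$.

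\emph{Upper bounds.} Condition on the data and the batches. Then $Y=\xi+x(Y)$, where $x(y)\in K$ and the $t$-th block of $x(y)$ depends only on $y_1,\dots,y_{t-1}$. The triangular map $y\mapsto y-x(y)$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. So $Y$ has conditional density $f(y-x(y))$, and $y-x(y)$ is a Lebesgue point of $f$ for a.e.\ $y$. By Lemma~\ref{lem:basic}(a), this density is at most $f^K(y)$ a.e.

Averaging over the batches and using data processing gives $\cL(S\to W)\le\cL(S\to Y)\le\log M_K(f)$. Let $E_y$ be the set of training sets on which the hypothesis determined by $y$ has $|\gen|\ge\tau$. Then
\[
\Pr(S\in E_Y)\le\int f^K(y)\Pr(S\in E_y)\dd y\le M_K(f)\,p_n(\tau).
\]

\emph{Lower bound.} Let $x^1,x^2,\dots$ be dense in $K$, and fix $m$. Choose a law on $[0,1]$ whose deviation probability $p$ in the definition of $p_n(\tau)$ is at least $(1-\frac1n)p_n(\tau)$. Let each sample $z\in[0,1]^m$ have independent coordinates with this law. Take hypotheses $1,\dots,m$ and the loss $\ell(j,z)=z_j$. The events $E_j$ that hypothesis $j$ has $|\gen|\ge\tau$ are independent, and each has probability $p$.

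The algorithm uses full batches. It finds the first $j$ for which $E_j$ occurs, taking $j=1$ if there is none, and uses the update sequence $x^j$. It outputs the first index $i\le m$ that maximizes $f(Y-x^i)$. Its failure probability is at least
\[
p(1-p)^{m-1}\int\max_{j\le m}f(y-x^j)\dd y .
\]
Let $n\to\infty$, so that $p\to0$, and then let $m\to\infty$. This gives
\[
\liminf_{n\to\infty}\frac{\Pi_n(\xi,\tau)}{p_n(\tau)}\ge\int\bar f,\qquad\text{where }\bar f(y)=\sup_jf(y-x^j).
\]
Translation is continuous in $L^1$, so for every $x\in K$ we have $f(\cdot-x)\le\bar f$ a.e. By Fubini's theorem, $f^K\le\bar f$ a.e. Hence $\int\bar f\ge M_K(f)$. \qed

\section{Proofs of Lemma~\ref{lem:ens} and Theorem~\ref{thm:formula}}\label{app:formula}

\begin{proof}[Proof of Lemma~\ref{lem:ens}]
Let $v(s)=|\{\varphi\le s\}|$. By the Brunn--Minkowski inequality, $v^{1/D}$ is concave and non-decreasing on $(\inf\varphi,\infty)$. A supporting line at $s_0$ gives $\gamma\ge0$ such that
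\[
v(s)\le v(s_0)\big(1+\gamma(s-s_0)/D\big)_+^D\qquad\text{for all }s .
\]
If $\gamma=0$, then $|\{\varphi<\infty\}|\le v(s_0)$ and we are done. Otherwise the integral in the lemma equals
\[
\int_\R\gamma e^{-\gamma(s-s_0)}v(s)\dd s
\le v(s_0)\int_{-D}^\infty e^{-u}\Big(1+\frac uD\Big)^D\dd u
=v(s_0)\frac{e^DD!}{D^D}\le e\sqrt D\,v(s_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{Step 1: multiplicativity.} This is a weighted form of the multiplicativity of magnification ratios \citep{TV}. Consider two factors, a convex body $A$, and $A'=A+(\{0\}\times K_2)$. Apply \eqref{eq:R} first to the slices of $A'$ with $y_2$ fixed, and then to the slices of $A$ with $y_1$ fixed:
\[
|A+(K_1\times K_2)|\ge R_{K_1}(\beta)\int_{A'}e^{-\beta\|y_1\|^2}\dd y
\ge R_{K_1}(\beta)R_{K_2}(\beta)\int_Ae^{-\beta\|y\|^2}\dd y .
\]
Equality holds for the product of the two minimizers. By induction, $R_K(\beta)=\prod_tR_{K_t}(\beta)$ and $A_K(\beta)=\prod_tA_{K_t}(\beta)$.

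\emph{Step 2: the lower bound.} For any feasible density $f$, Proposition~\ref{prop:iso}(a) and Jensen's inequality give
\[
M_K(f)\ge R_K(\beta)\int f(y)e^{-\beta\|y\|^2}\dd y\ge R_K(\beta)e^{-\beta P}.
\]

\emph{Step 3: choosing $\beta$.} Write $A_\beta=A_K(\beta)$. Let $Y_\beta$ have density $\one_{A_\beta}e^{-\beta\|y\|^2}/\zeta_\beta$, where
\[
\zeta_\beta=\int_{A_\beta}e^{-\beta\|y\|^2}\dd y=\frac{|A_\beta+K|}{R_K(\beta)} .
\]
If $\beta_i\to\beta>0$, then Lemma~\ref{lem:compact}(b) applies to $(A_{\beta_i})$, and every limit point minimizes \eqref{eq:R} at $\beta$. By uniqueness, $A_\beta$ is continuous in $\beta$. So is $\E\|Y_\beta\|^2$.

As $\beta\to\infty$, testing \eqref{eq:R} on the unit ball shows that $\zeta_\beta$ is at least a constant times $\int_{\R^D}e^{-\beta\|y\|^2}\dd y$. Hence $\E\|Y_\beta\|^2=O(1/\beta)$.

As $\beta\to0$, testing on large balls gives $R_K(\beta)\to1$. Since $1+|K|/|A_\beta|\le\rho_K(A_\beta)\le R_K(\beta)$, we get $|A_\beta|\to\infty$ and so $\zeta_\beta\to\infty$. The density of $Y_\beta$ then tends to zero uniformly, and $\E\|Y_\beta\|^2\to\infty$.

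We can therefore fix $\beta$ with $\E\|Y_\beta\|^2=P$.

\emph{Step 4: the upper bound.} Let $B=A_\beta\cap\sqrt P\,\B_2^D$, so that $U_B$ is feasible. Apply Lemma~\ref{lem:ens} with $s_0=P$ to the function $\varphi$ equal to $\|y\|^2$ on $A_\beta$ and to $+\infty$ elsewhere. Since $\E\varphi(Y_\beta)=P$, Gibbs' inequality gives
\[
\log\zeta_\beta+\beta P=h(Y_\beta)\le\log\int_{A_\beta}e^{-\gamma(\varphi-P)}\le\log|B|+\log\big(e\sqrt D\big).
\]
Also $|B+K|\le|A_\beta+K|=R_K(\beta)\zeta_\beta$. Hence $\log\rho_K(B)\le\log R_K(\beta)-\beta P+\log(e\sqrt D)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

Let $\nu_{\gamma,\beta}(y)=\frac\gamma2e^{-\gamma|y|-\beta y^2}/\zeta(\gamma,\beta)$, and let $K=ad\,\B_1^d$.

\emph{Lower bound.} Let $A$ be the optimal body and let $\varphi(z)$ be the $L_1$-distance from $z$ to $A$. Since $A$ is convex, so is $\varphi$. Moreover $\{\varphi\le ad\}=A+K$. Lemma~\ref{lem:ens} gives a number $\gamma$, necessarily positive, such that
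\begin{equation}\label{eq:l1a}
\int e^{-\gamma\varphi}\le e\sqrt d\;e^{-\gamma ad}\,|A+K| .
\end{equation}
Fix $\beta\ge0$, write $\zeta=\zeta(\gamma,\beta)$, and let $H:\R\to\R$ be the increasing map that carries $\nu_{\gamma,\beta}$ to $\nu_{\gamma,0}$. It is odd and continuously differentiable. The ratio $\nu_{\gamma,\beta}/\nu_{\gamma,0}$ is non-increasing on $[0,\infty)$, so $H(y)\ge y$ there. Consequently
\[
H'(y)=\frac{\nu_{\gamma,\beta}(y)}{\nu_{\gamma,0}(H(y))}=\zeta^{-1}e^{-\beta y^2}e^{\gamma|H(y)-y|}.
\]
Substitute $z_i=H(y_i)$, restrict to $y\in A$, and use Jensen's inequality:
\begin{equation}\label{eq:l1b}
\int e^{-\gamma\varphi}\ge\int_A\prod_{i=1}^dH'(y_i)e^{-\gamma|H(y_i)-y_i|}\dd y
=\zeta^{-d}\int_Ae^{-\beta\|y\|^2}\dd y\ge\zeta^{-d}e^{-\beta d\sigma^2}|A| .
\end{equation}
Combining \eqref{eq:l1a} and \eqref{eq:l1b} and optimizing over $\beta$ gives
\[
\cL^\star(K,d\sigma^2)\ge d\,\Xi_1(a)-1-\tfrac12\log d .
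\]

\emph{Upper bound.} Fix $0<\gamma\le\sqrt2/\sigma$. The density $\nu_{\gamma,0}$ has second moment $2/\gamma^2\ge\sigma^2$, so there is $\beta\ge0$ for which $\nu=\nu_{\gamma,\beta}$ has second moment $\sigma^2$. Let $m=\int|y|\nu(y)\dd y$ and
\[
B=md\,\B_1^d\cap\sigma\sqrt d\,\B_2^d .
\]
Draw $y$ from $\nu^{\otimes d}$. The pair $(|y_1|,y_1^2)$ has a non-singular covariance matrix. By the central limit theorem, the event
\[
md-\sqrt d\le\|y\|_1\le md,\qquad d\sigma^2-\sqrt d\le\|y\|^2\le d\sigma^2
\]
has probability bounded away from zero for large $d$. Bounding the density on this event gives
\[
|B|\ge(2\zeta/\gamma)^d\,e^{\gamma md+\beta d\sigma^2-O(\sqrt d)} .
\]
On the other hand,
\[
|B+K|\le\int e^{\gamma((m+a)d-\|z\|_1)}\dd z=(2/\gamma)^de^{\gamma(m+a)d}.
\]
Hence
\[
\limsup_{d\to\infty}\frac1d\log\rho_K(B)\le\gamma a-\beta\sigma^2-\log\zeta\le\gamma a+\Psi(\gamma).
\]
At $\gamma=\sqrt2/\sigma$ the middle expression equals $\sqrt2a/\sigma$. Since $\Psi\ge0$, larger values of $\gamma$ cannot improve on this. The first limit follows.

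\emph{Fixed radius.} Laplace noise of variance $\sigma^2$ per coordinate satisfies $f^{r\B_1^d}\le e^{\sqrt2r/\sigma}f$. This gives the upper bound.

For the lower bound, let $A$ be optimal for $r\B_1^d$. By the Brunn--Minkowski inequality, $t\mapsto\log(|A+t\B_1^d|/|A|)$ is concave, and it vanishes at $0$. So whenever $ad\ge r$,
\[
\cL^\star(r\B_1^d,d\sigma^2)\ge\frac r{ad}\,\cL^\star(ad\,\B_1^d,d\sigma^2).
\]
Thus, for every $a>0$,
\[
\liminf_{d\to\infty}\cL^\star(r\B_1^d,d\sigma^2)\ge r\inf_{\gamma>0}\Big\{\gamma+\frac{\Psi(\gamma)}a\Big\}.
\]
The function $\Psi$ is non-increasing, because $\zeta(\gamma,\beta)=\int_0^\infty e^{-u-\beta u^2/\gamma^2}\dd u$ is non-decreasing in $\gamma$. It is positive for $\gamma<\sqrt2/\sigma$, because the expression defining it vanishes at $\beta=0$ and has derivative $2/\gamma^2-\sigma^2>0$ there. Letting $a\downarrow0$ therefore gives the lower bound $\sqrt2\,r/\sigma$. \qed

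\end{document}
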